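\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Dimension-free rates for the estimation of risk measures]{Exact dimension-free rates for the plug-in estimation of risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a law-invariant convex risk measure, and suppose that the risk of an optimally hedged bounded loss is estimated by plugging in the empirical measure of $N$ observations. For $q$-regular $\rho$, Bartl and Tangpi bounded the error by $CN^{-1/(2q)}$, where $C$ depends on the number of hedging instruments. We give an explicit rate for every $\rho$, with absolute constants, for payoffs and strategies in the unit ball of any Hilbert space. For every coherent $\rho$ this is the worst-case error up to an absolute factor, both in expectation and in deviation. In the $q$-regular case the sharp rate is $N^{-1/2}$ for $q<2$ and $(\log N/N)^{1/q}$ for $q\geq2$, and the logarithm disappears under convex trading constraints. A coherent risk measure admits the dimension-free rate $N^{-1/2}$ if and only if its dual densities are bounded in $L^2\log L$.
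\end{abstract}

\maketitle

\section{Introduction}

An agent facing a loss $F(S)$ can usually offset part of it by trading options with payoffs $G(S)=(G_1(S),\dots,G_d(S))$. Let $\rho\colon L^\infty\to\mathbb R$ be a \emph{risk measure}. By this we always mean a convex, increasing, cash-additive and law-invariant functional with $\rho(0)=0$, over a standard atomless probability space. It is \emph{coherent} if it is also positively homogeneous. Write $\rho^\mu(f):=\rho(f(S))$ for $S\sim\mu$. If $\mathcal G$ is the set of admissible strategies, the risk left after hedging is
\[
\pi^\mu(F):=\inf_{g\in\mathcal G}\rho^\mu(F+g\cdot G).
\]
Since $\mu$ is rarely known, one computes instead $\pi^{\mu_N}(F)$, where $\mu_N$ is the empirical measure of an i.i.d.\ sample $S_1,\dots,S_N$.

Bartl and Tangpi \cite{BT} call $\rho$ \emph{$q$-regular}, for $q\in(1,\infty)$, if $\sup_n\rho(X\wedge n)<\infty$ whenever $X$ is Pareto distributed with shape parameter $q$. Their main theorem states that for such $\rho$ and bounded $F,G,\mathcal G$,
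\begin{equation}\label{eq:BT}
\begin{split}
E\big[|\pi^\mu(F)-\pi^{\mu_N}(F)|\big]&\leq CN^{-1/(2q)},\\
P\big[|\pi^\mu(F)-\pi^{\mu_N}(F)|\geq\varepsilon\big]&\leq C\exp(-cN\varepsilon^{2q}).
\end{split}
\end{equation}
They give a lower bound of order $N^{-1/q}$ and leave the correct exponent open. Moreover, although the exponent in \eqref{eq:BT} is free of $d$, the constants are not. This leads to the question:
\[
\text{How large can the error be if the number of options is unrestricted?}
\]

\emph{Our main results} answer it, up to absolute constants, for every coherent risk measure and under Euclidean bounds on $G$ and $\mathcal G$. The upper bound holds for all convex risk measures. In the $q$-regular case it says that, for $\kappa\geq1$ and with probability at least $1-e^{-\kappa}$,
\begin{equation}\label{eq:new}
|\pi^\mu(F)-\pi^{\mu_N}(F)|\leq C\begin{cases}(\kappa/N)^{1/2}&\text{if }q<2,\\ ((\kappa+\log N)/N)^{1/q}&\text{if }q\geq2,\end{cases}
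\end{equation}
where $C$ does not depend on $d$, which may be infinite. Both cases are sharp, including the logarithm.

The main difficulty is that a risk measure puts large weights on rare events. The classical contraction principle is dimension-free, but it pays for the largest weight. Entropy integrals can exploit that large weights are rare, but they lose a factor depending on $d$ or a power of $\log N$. We prove a contraction inequality for the Hilbert ball which pays only for the $L^2\log L$ norm of the weights (Proposition \ref{prop:contraction}).

\subsection{Related literature}
The closest work is \cite{BT}. For a single position, finite-sample bounds were obtained by Prashanth and Bhat \cite{PB} through Wasserstein continuity, and by Bartl and Eckstein \cite{BE} for the expected shortfall. Kania \cite{Kania} characterizes uniform estimability of a coherent risk measure through the risk of Bernoulli losses. When that risk is $s^{1/q}$ at success probability $s$, his upper bound is again of order $N^{-1/(2q)}$. Bounds for optimization problems are given, for particular families of risk measures, by Kr\"atschmer \cite{Kr}, Lee, Park and Shin \cite{LPS}, and Leqi et al.\ \cite{Leqi}. Boedihardjo's estimate for the max-sliced Wasserstein distance \cite{Boe} yields the dimension-free rate $N^{-1/2}$ when the dual densities of $\rho$ are uniformly bounded.

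In learning theory, Srebro, Sridharan and Tewari \cite{SST} localize the contraction principle for smooth losses, at the price of powers of $\log N$. Larsen and Schalburg \cite{LS} prove tight margin bounds for halfspaces, with a logarithm of the same nature as ours. The corresponding lower bounds of Gr{\o}nlund, Kamma and Larsen \cite{GKL} use a coupon collector argument, which we run at many scales at once.

Our chaining argument builds on Talagrand's treatment of ellipsoids and $2$-convex bodies \cite{Tal}, and especially on the interpolation method of van Handel \cite{vH}. The covering lemma adapts the Gaussian shift proof of the dual Sudakov inequality; see \cite{LT,KL}. The two-point lower bound follows Donoho and Liu \cite{DL}. The use of a fixed optimality certificate under convex constraints is in the spirit of Guigues, Juditsky and Nemirovski \cite{GJN}.

\subsection{Organization of the paper}
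Section \ref{sec:main} states the results. Spectral risk measures are treated in Section \ref{sec:spectral}, which is the core of the paper, and general ones in Section \ref{sec:general}. Section \ref{sec:sharp} contains the lower bounds, and Section \ref{sec:additional} deals with convex constraints. The classical facts we use are listed as (F1)--(F6) in the appendix.

\section{Main results}\label{sec:main}

Let $H$ be a separable Hilbert space with norm $|\cdot|$ and closed unit ball $B$. A \emph{market} consists of such an $H$, a probability $\mu$ on a Polish space $\mathcal X$, measurable maps $F,G$, and a nonempty set $\mathcal G$, where
\[
F\colon\mathcal X\to[-1,1],\qquad G\colon\mathcal X\to B,\qquad \mathcal G\subset B.
\]
This covers the setting of \eqref{eq:BT}. Indeed, if $|F|\leq a$ and $\sup|G|\cdot\sup_{g\in\mathcal G}|g|\leq a$, one rescales and replaces $\rho$ by $\rho(a\,\cdot)/a$. The replacement preserves $q$-regularity and does not change a coherent $\rho$.

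Put $f_g:=F+g\cdot G$, so that $|f_g|\leq2$ for $g\in B$, and
\[
\Delta_N:=\sup_{g\in B}|\rho^\mu(f_g)-\rho^{\mu_N}(f_g)|.
\]
This is measurable because $\rho$ is $1$-Lipschitz on $L^\infty$ and $B$ is separable. Clearly $|\pi^\mu(F)-\pi^{\mu_N}(F)|\leq\Delta_N$, and the true risk of an empirically optimal strategy is at most $\pi^\mu(F)+2\Delta_N$. From now on $c,C>0$ are \emph{absolute} constants, which may change between occurrences, and $\asymp$ means equality up to such constants.

\subsection{Results for general convex risk measures}
Denote by $X^*$ the nonincreasing left-continuous function on $(0,1]$ with the same law as $X$. A \emph{spectrum} is a nonincreasing, left-continuous, integrable function $\chi\colon(0,1]\to[0,\infty)$. Set
\[
h_\chi(s):=\int_0^s\chi,\qquad \rho_\chi(X):=\int_0^1X^*\chi,\qquad \beta(\chi):=\sup_{X\in L^\infty}\big(\rho_\chi(X)-\rho(X)\big),
\]
and let $\mathcal D$ be the set of spectra with $h_\chi(1)=1$ and $\beta(\chi)\leq5$. The spectral representation (F1) gives
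\begin{equation}\label{eq:rep}
\rho(X)=\sup_{\chi\in\mathcal D}\big(\rho_\chi(X)-\beta(\chi)\big)\qquad\text{if }|X|\leq2,
\end{equation}
since $\rho(X)\geq-2$ and the omitted terms are below $-3$. If $\rho$ is coherent, then $\beta$ takes only the values $0$ and $\infty$, and $\mathcal D$ consists of the rearranged dual densities of $\rho$.

\begin{definition}[Rates]
For $N\geq1$ and $\delta>0$, let $s_N:=\log(eN)/N$ and
\begin{align*}
R_N&:=\sup_{\chi\in\mathcal D}\Big\{h_\chi(s_N)+\Big(\frac1N\int_{s_N}^1\chi(s)^2\log\frac es\,ds\Big)^{1/2}\Big\},\\
\omega(\delta)&:=\sup_{\chi\in\mathcal D}\ \sup_{0<s\leq1}h_\chi(s)\big(1\wedge\sqrt{\delta/s}\big).
\end{align*}
\end{definition}

\begin{theorem}[Dimension-free rates]\label{thm:main}
In every market and for all $N\geq1$, the following hold.
\begin{enumerate}[(i)]
\item For every risk measure, $E[\Delta_N]\leq CR_N$.
\item For $\kappa\geq1$, with probability at least $1-e^{-\kappa}$, all risk measures simultaneously satisfy
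\[
\Delta_N\leq C\big(R_N+\omega(\kappa/N)\big).
\]
\end{enumerate}
\end{theorem}

Neither term can be improved for any coherent risk measure.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\rho$ be coherent and $N\geq4$.
\begin{enumerate}[(i)]
\item There is a market with $F=0$, finite $\mathcal G$ and $\dim H\leq16N$ in which
\[
P\big[\pi^\mu(F)-\pi^{\mu_N}(F)\geq cR_N\big]\geq\tfrac12.
\]
\item Let $1\leq\kappa\leq N$ and let $F$ be the identity on $\{0,1\}$. For every estimator $T_N=T_N(S_1,\dots,S_N)$ there is a law $\mu$ on $\{0,1\}$ with
\[
P\big[|T_N-\rho^\mu(F)|\geq c\,\omega(\kappa/N)\big]\geq\tfrac14e^{-\kappa}.
\]
\end{enumerate}
In particular, $\sup_{\rm markets}E[|\pi^\mu(F)-\pi^{\mu_N}(F)|]\asymp R_N$.
\end{theorem}

For $q$-regular $\rho$, put $K_\rho:=5+\sup_n\rho(X\wedge n)$, where $X$ is Pareto distributed with scale $1$ and shape $q$.

\begin{corollary}[$q$-regular risk measures]\label{cor:q}
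Let $\rho$ be $q$-regular and put
\[
r_q(N,\kappa):=\begin{cases}(\kappa/N)^{1/2}&\text{if }q<2,\\ ((\kappa+\log N)/N)^{1/q}&\text{if }q\geq2.\end{cases}
\]
There is $C_q$, depending only on $q$, such that in every market and for all $N,\kappa\geq1$,
\[
E[\Delta_N]\leq C_qK_\rho\,r_q(N,1),\qquad P\big[\Delta_N>C_qK_\rho\,r_q(N,\kappa)\big]\leq e^{-\kappa}.
\]
For each $q$ there is a coherent $q$-regular risk measure with $R_N\geq c\,r_q(N,1)$ and $R_N+\omega(\kappa/N)\geq c\,r_q(N,\kappa)$ for all $1\leq\kappa\leq N$. So these rates are sharp.
\end{corollary}

This is \eqref{eq:new}. It contains \eqref{eq:BT}, because $\Delta_N\leq4$ and $r_q(N,\kappa)\leq C(\kappa/N)^{1/(2q)}$ for $1\le\kappa\leq N$.

The set $\mathcal G$ in Theorem \ref{thm:sharp}(i) comes from cardinality constraints and is not convex. For convex sets the logarithm can be removed.

\begin{proposition}[Convex constraints]\label{prop:convex}
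If $\rho$ is $q$-regular and $\mathcal G$ is convex, then
\[
E\big[|\pi^\mu(F)-\pi^{\mu_N}(F)|\big]\leq CK_\rho\,N^{-1/(q\vee2)}.
\]
For the risk measure in the last part of Corollary \ref{cor:q}, no estimator has a better worst-case rate, even if $\mathcal G=\{0\}$.
\end{proposition}

\begin{remark}
We prove matching lower bounds only for coherent $\rho$. Also, the dimension in Theorem \ref{thm:sharp}(i) grows with $N$. We do not claim that the logarithms are needed when constants may depend on the dimension.
\end{remark}

\subsection{Results for spectral risk measures}
For a spectrum $\chi$ put
\[
\|\chi\|_{\log}:=\Big(\int_0^1\chi(s)^2\log\frac es\,ds\Big)^{1/2},\qquad [\chi]:=\sup_{0<s\leq1}\frac{h_\chi(s)}{\sqrt s}.
\]
The first quantity is the norm of the Zygmund space $L^2\log L$. By the Cauchy--Schwarz inequality, $[\chi]\leq\|\chi\|_{\log}$. Theorem \ref{thm:main} will follow from the next result by truncation.

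\begin{theorem}[Spectral risk measures]\label{thm:spectral}
In every market and for all $N,\kappa\geq1$, with probability at least $1-e^{-\kappa}$, every spectrum $\chi$ satisfies
\[
\sup_{g\in B}|\rho_\chi^\mu(f_g)-\rho_\chi^{\mu_N}(f_g)|\leq C\,\frac{\|\chi\|_{\log}+\sqrt\kappa\,[\chi]}{\sqrt N}.
\]
\end{theorem}

\begin{corollary}[The rate $N^{-1/2}$]\label{cor:rootN}
For coherent $\rho$, with infinite values allowed,
\[
\sup_{N\geq1}\ \sup_{\rm markets}\sqrt N\,E\big[|\pi^\mu(F)-\pi^{\mu_N}(F)|\big]\asymp\sup_{\chi\in\mathcal D}\|\chi\|_{\log}.
\]
\end{corollary}

\begin{example}
For the average value at risk at level $1-a$, the set $\mathcal D$ consists of the spectra of mass one bounded by $1/a$. The worst-case expected error is therefore of order $R_N\asymp1\wedge\sqrt{\log(e/a)/(aN)}$. The classical contraction principle gives only $1/(a\sqrt N)$.
\end{example}

\section{Rates for spectral risk measures}\label{sec:spectral}

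Throughout, $(\varepsilon_i)$ are independent symmetric signs. Most of this section is devoted to the following inequality.

\begin{proposition}\label{prop:contraction}
Let $\nu$ be the uniform probability on $\{1,\dots,m\}$, and let $b_i\in[-1,1]$ and $x_i\in B$ for $i\leq m$. Let $\mathcal A$ be the set of functions
\[
a(i)=\int_{-2}^{f(i)}\sigma(t)\Psi(t)\,dt,\qquad f(i)=b_i+x_i\cdot w,
\]
where $w\in B$, $\sigma$ is measurable with $|\sigma|\leq1$, and $\Psi\colon[-2,2]\to[0,\infty)$ is nondecreasing and such that $\Theta:=\Psi(f)$ satisfies $\|\Theta^*\|_{\log}\leq1$ under $\nu$. Then
\[
E\Big[\sup_{a\in\mathcal A}\sum_{i\leq m}\varepsilon_ia(i)\Big]\leq C\sqrt m.
\]
\end{proposition}

Projecting $w$ onto the span of the $x_i$, we may assume for its proof that $H=\mathbb R^d$. Let $\phi(u):=e^{u^2}-1$. This function is even and convex, and it satisfies $\phi(u)\geq u^2$ and $\phi(tu)\leq t^2\phi(u)$ for $t\in[0,1]$.

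The first lemma is a covering estimate. Its point is that the quantity $\alpha$ is summable over geometrically decreasing scales $\gamma$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0$ with the following property. Let $\nu$ be a finite measure on $B\subset\mathbb R^d$, and let $\lambda_1\geq\dots\geq\lambda_d\ge0$ be the square roots of the eigenvalues of $\int xx^\top\nu(dx)$. Let $\gamma,\delta>0$ and
\[
\alpha:=\sum_{j:\lambda_j>0}\lambda_j^2\Big(\frac{\lambda_j}\gamma\wedge\frac\gamma{\lambda_j}\Big).
\]
Then there is a set $T$ with $\log|T|\leq1+3(\delta^2+\alpha)/\gamma^2$ such that every $v\in\delta B$ admits $z\in T$ with
\[
\int\phi\Big(\frac{x\cdot(v-z)}{C_0\gamma}\Big)\nu(dx)\leq\delta^2+\alpha.
\]
\end{lemma}

\begin{proof}
If $\alpha=0$, take $T=\{0\}$. Otherwise work in an eigenbasis. For integers $r\geq0$, let $P_r$ be the projection onto the coordinates with $\lambda_j>\gamma e^{-r}$. Define
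\[
W(y):=\sum_{r\geq0}e^{-r}\int\phi\Big(\frac{P_rx\cdot y}{2\gamma}\Big)\nu(dx),\qquad U:=\{W\leq4\alpha\}.
\]
The set $U$ is symmetric and convex.

(a) Let $Z$ be a standard Gaussian vector, and let $\Lambda$ be the event that $|Z_j|\leq\gamma/\lambda_j$ whenever $\lambda_j>\gamma$. Since $P[|Z_j|\leq t]\geq t/3$ for $t\leq1$,
\[
\log\frac1{P[\Lambda]}\leq\sum_{\lambda_j>\gamma}\log\frac{3\lambda_j}\gamma\leq\sum_{\lambda_j>\gamma}\frac{3\lambda_j}\gamma\leq\frac{3\alpha}{\gamma^2}.
\]
Given $\Lambda$, the $Z_j$ are independent and symmetric, and they are sub-Gaussian with variance proxies $1\wedge(\gamma/\lambda_j)^2$. A centered sub-Gaussian variable $\xi$ with proxy $p\leq1$ satisfies $E[\phi(\xi/2)]\leq(1-p/2)^{-1/2}-1\leq p$. Applying this to $\xi=P_rx\cdot Z$ and integrating in $x$ gives
\[
E[W(\gamma Z)\mid\Lambda]\leq\sum_{r\geq0}e^{-r}\sum_{\lambda_j>\gamma e^{-r}}(\lambda_j\wedge\gamma)^2\leq2\alpha.
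\]
By Markov's inequality, $P[\gamma Z\in U]\geq\frac12e^{-3\alpha/\gamma^2}$.

(b) By (F3), for every $z\in\delta B$ we have
\[
P[\gamma Z\in z+U]\geq\tfrac12\exp\big(-(\delta^2/2+3\alpha)/\gamma^2\big).
\]
Hence a maximal set $T\subset\delta B$ with pairwise disjoint translates $z+U$ has the asserted size. By maximality, every $v\in\delta B$ admits $z\in T$ with $y:=(v-z)/2\in U\cap\delta B$.

(c) Put $Y:=x\cdot y/\gamma$ and $Y_r:=P_rx\cdot y/\gamma$. Then
\[
\int\phi(Y_r/2)\,d\nu\leq4e^r\alpha,\qquad\int(Y-Y_r)^2\,d\nu\leq e^{-2r}\delta^2.
\]
The case $r=0$ gives $\int Y^2d\nu\leq32\alpha+2\delta^2$. For $r\geq1$,
\begin{align*}
\nu(|Y|>4\sqrt r)&\leq\nu(|Y_r|>3\sqrt r)+\nu(|Y-Y_r|>1)\\
&\leq\frac{4e^r\alpha}{e^{9r/4}-1}+e^{-2r}\delta^2\leq5e^{-r}(\delta^2+\alpha).
\end{align*}
Therefore
\[
\int\phi(Y/8)\,d\nu\leq\int Y^2d\nu+\sum_{r\geq1}e^{(r+1)/4}\nu(|Y|>4\sqrt r)\leq C(\delta^2+\alpha).
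\]
The inequality $\phi(tu)\leq t^2\phi(u)$ absorbs $C$ into $C_0$.
\end{proof}

We organize the chaining through descriptions of variable length.

\begin{definition}
A \emph{code} on a set $A$ consists of successively finer countable partitions $(\mathcal P_n)_{n\geq1}$ of $A$ and of \emph{lengths} $\ell_n\colon A\to[0,\infty)$. Each $\ell_n$ is constant on the cells of $\mathcal P_n$, and $\sum_{D\in\mathcal P_n}e^{-\ell_n(D)}\leq1$. The \emph{cost} of the code is $\sup_A\sum_{n\geq1}4^{-n}\ell_n$. A map on $A$ is \emph{known at stage $n$} if it is constant on the cells of $\mathcal P_n$.
\end{definition}

\begin{lemma}\label{lem:approx}
Let $A$ be a set with a code. Attach to each element of $A$ a vector $w\in B\subset\mathbb R^d$ and measures $\nu_1\leq\nu_2\leq\cdots$ on $B$ of mass at most $1$, where $\nu_n$ is known at stage $n$. Then the code can be refined, at an additional cost of at most $C$, so that there are vectors $w_n$ known at stage $n$ with
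\[
\sum_{n\geq1}\int\phi\big(2^nx\cdot(w-w_n)\big)\,\nu_n(dx)\leq C\qquad\text{everywhere on }A.
\]
\end{lemma}

\begin{proof}
(a) Let $\Phi_n(v):=\int\phi(2^nx\cdot v)\,\nu_n(dx)$ for $n\geq1$, and $\Phi_n:=0$ for $n\leq0$. These functions are even and convex, and $4\Phi_n(v)\leq\Phi_n(2v)\leq\Phi_{n+1}(v)$. Let $v_n$ attain
\[
K_n:=\min_{v\in\mathbb R^d}\big(|v|^2+\Phi_n(w-v)\big).
\]
The sequence $(K_n)$ is nondecreasing and lies in $[0,1]$. Testing $K_{n-1}$ with $v_n$ gives $\frac34\Phi_n(w-v_n)\leq K_n-K_{n-1}$, so
\begin{equation}\label{eq:interp}
\sum_n\Phi_n(w-v_n)\leq\tfrac43.
\end{equation}

Let $\lambda_{j,n}$ and $\alpha_n$ be the quantities of Lemma \ref{lem:cover} for $\nu_n$ and $\gamma_n:=2^{-n-1}/C_0$. As $\nu_n$ increases with $n$, so does $\lambda_{j,n}$. Thus $\lambda_{j,n}/\gamma_n$ at least doubles at each step, and
\begin{equation}\label{eq:alpha}
\sum_{n\geq1}\alpha_n\leq4\sum_j\lim_n\lambda_{j,n}^2\leq4.
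\end{equation}

(b) Start with $w_0:=0$. Given $w_n$, put $\eta_n:=\Phi_n(w-w_n)$ and let $c_n$ minimize
\[
J(v):=|v|^2+\Phi_n\big((w_n-v)/2\big).
\]
Note that $c_n$ is determined by $w_n$ and $\nu_n$. By convexity of $\Phi_n$,
\[
J(v_{n+2})\leq K_{n+2}+\frac{\eta_n}2,\qquad K_{n-2}\leq|c_n|^2+\Phi_n\Big(\frac{w-c_n}4\Big)\leq J(c_n)+\frac{\eta_n}2.
\]
Strong convexity of $J$ now gives
\[
|v_{n+2}-c_n|^2\leq J(v_{n+2})-J(c_n)\leq K_{n+2}-K_{n-2}+\eta_n.
\]
Let $k_{n+1}$ be the least positive integer such that $\delta_{n+1}^2:=k_{n+1}4^{-n-1}$ is at least $|v_{n+2}-c_n|^2$. Then
\begin{equation}\label{eq:delta}
\delta_{n+1}^2\leq K_{n+2}-K_{n-2}+\eta_n+4^{-n-1}.
\end{equation}
Let $T_{n+1}$ be the set given by Lemma \ref{lem:cover}, chosen as a function of $(\nu_{n+1},\gamma_{n+1},\delta_{n+1})$ only. Pick $z_{n+1}\in T_{n+1}$ for the vector $v_{n+2}-c_n$, and set $w_{n+1}:=c_n+z_{n+1}$. Then $\Phi_{n+1}(2(v_{n+2}-w_{n+1}))\leq\delta_{n+1}^2+\alpha_{n+1}$, and by convexity
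\[
\eta_{n+1}\leq\tfrac12\Phi_{n+2}(w-v_{n+2})+\tfrac12(\delta_{n+1}^2+\alpha_{n+1}).
\]
By \eqref{eq:interp}--\eqref{eq:delta}, the right side is at most $\eta_n/2$ plus nonnegative terms whose sum over $n$ is at most $C$. As $\eta_0=0$, we obtain $\sum_n\eta_n\leq C$, which is the asserted estimate. By \eqref{eq:delta}, also $\sum_n\delta_n^2\leq C$.

(c) Refine $\mathcal P_n$ according to the values of $(k_j,z_j)_{j\leq n}$, so that $w_n$ is known at stage $n$. Add $\sum_{j\leq n}(k_j+\log|T_j|)$ to $\ell_n$. On an old cell of $\mathcal P_n$ the measures $\nu_1,\dots,\nu_n$ are fixed, so there $T_j$ depends on $k_j$ only. Since $\sum_{k\geq1}e^{-k}\leq1$, the new lengths define a code. The additional cost is bounded by
\[
\frac43\sum_{j\geq1}4^{-j}(k_j+\log|T_j|)\leq C\sum_{j\geq1}(\delta_j^2+\alpha_j)\leq C.\qedhere
\]
\end{proof}

We apply this lemma twice. The first application locates the points at which the weight $\Theta$ is large. The second improves the approximation at those points.

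\begin{proof}[Proof of Proposition \ref{prop:contraction}]
We build a code on the set of admissible triples $(w,\sigma,\Psi)$. Measures on $\{1,\dots,m\}$ are transported to $B$ by $i\mapsto x_i$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and suppress the argument $i$.

(a) \emph{Discretizing $\sigma$ and $\Psi$.} Let $u(t):=\int_{-2}^t\sigma$, extended by constants outside $[-2,2]$. For $\theta>0$, let $\tau(\theta):=\inf\{t\in[-2,2]:\Psi(t)>\theta\}$, with $\inf\emptyset:=2$. The function $\tau$ is nondecreasing, and $f>\tau(\theta)$ implies $\Theta>\theta$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
a=\int_0^\infty\big[u(f\vee\tau(\theta))-u(\tau(\theta))\big]\,d\theta.
\end{equation}
By piecewise linear approximation on a grid, we can choose a $1$-Lipschitz function $u_n$ with $\sup|u-u_n|\leq3^{-n}$ from a fixed set of cardinality at most $\exp(C3^n)$.

Let $I_0:=(0,1]$ and $I_l:=(2^{l-1},2^l]$ for $l\geq1$. Split each $I_l$ with $l\leq4^n$ into $3^n$ equal intervals, closed on the right. On each of them let $\tau_n$ be the value of $\tau$ at the right endpoint, rounded up to a multiple of $3^{-n}$. Since $\tau$ has total variation at most $4$, for integers $0\leq l\leq4^n$ we have
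\begin{equation}\label{eq:tau}
0\leq\tau_n(2^l)-\tau(2^l)\leq3^{-n},\qquad\int_0^{2^l}|\tau_n-\tau|\leq5\cdot3^{-n}2^l.
\end{equation}
The function $\tau_n$ is given by a nondecreasing sequence of length $(4^n+1)3^n$ with $4\cdot3^n+1$ possible values. Such a sequence is determined by the multiplicities of its values, so there are at most $\exp(Cn3^n)$ of them. Recording $(u_j,\tau_j)_{j\leq n}$ at stage $n$ thus defines a code with $\ell_n=Cn3^n$. Its cost is at most $C$.

(b) \emph{First approximation.} Apply Lemma \ref{lem:approx} with $\nu_n=\nu$, and put $f_n(i):=b_i+x_i\cdot w_n$. Define
\[
M:=\sup_{n\geq1}2^n|f-f_n|,\qquad M':=M+4\sqrt{\log_2(2+2\Theta)}.
\]
The lemma gives $\int e^{M^2}d\nu\leq C$, hence $M^*(s)^2\leq C\log(e/s)$. Also $\Theta^*(s)\leq s^{-1/2}$, so $\log_2(2+2\Theta^*(s))\leq C\log(e/s)$. By (F2),
\begin{equation}\label{eq:ThetaM}
\|\Theta M'\|\leq C\|\Theta^*\|_{\log}\leq C.
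\end{equation}

(c) \emph{Locating large weights.} At each point $i$, let $L_n$ be the largest integer $l\geq1$ for which some $1\le j\leq n$ satisfies
\begin{equation}\label{eq:test}
l\leq4^j\qquad\text{and}\qquad f_j-2\sqrt l\,2^{-j}>\tau_j(2^{l-1}).
\end{equation}
Let $L_n:=0$ if there is no such $l$. The function $\Theta_n:=2^{L_n}$ is known at stage $n$ and nondecreasing in $n$, and $L_n\leq4^n$.

If \eqref{eq:test} holds and $M\leq2\sqrt l$, then $f>\tau(2^{l-1})$ and so $2^l\leq2\Theta$. If instead $M>2\sqrt l$, then $2^l\leq e^{M^2/4}$. Consequently $\Theta_n\leq2\Theta+e^{M^2/4}$, and there is an absolute constant $C_1$ with
\begin{equation}\label{eq:mass}
\|\Theta_n\|^2\leq C_1\qquad\text{for all }n.
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\theta>\Theta_n\text{ and }f>\tau(\theta)\quad\Longrightarrow\quad f-\tau(\theta)\leq M'2^{-n}.
\end{equation}
Let $\theta\in I_l$. Then $l>L_n$, and $2^{l-1}<\theta<\Theta$ gives $l\leq\log_2(2\Theta)$. If $l>4^n$, then $f-\tau(\theta)\leq4\leq4\sqrt l\,2^{-n}$. If $l\leq4^n$, the second inequality in \eqref{eq:test} fails for $j=n$, and \eqref{eq:tau} yields
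\[
f\leq\tau_n(2^{l-1})+(M+2\sqrt l)2^{-n}\leq\tau(\theta)+(M+3\sqrt l)2^{-n}.
\]
This proves \eqref{eq:claim}.

Put $r_n:=\int_{\Theta_n}^\infty(f-\tau(\theta))_+\,d\theta$. The integrand vanishes for $\theta\geq\Theta$, and $\sum_n2^ny\,1_{\{2^ny\leq M'\}}\leq2M'$ for every $y\geq0$. Hence \eqref{eq:claim} gives $\sum_n2^nr_n\leq2\Theta M'$. By \eqref{eq:ThetaM},
\begin{equation}\label{eq:r}
\sum_{n\geq1}4^n\|r_n\|^2\leq C.
\end{equation}

(d) \emph{Second approximation.} By \eqref{eq:mass}, Lemma \ref{lem:approx} applies to the code built so far and the increasing measures $\nu_n=C_1^{-1}\Theta_n^2\,\nu$. Since $\phi(t)\geq t^2$, it provides functions $\tilde f_n$, known at stage $n$, such that
\begin{equation}\label{eq:second}
\sum_{n\geq1}4^n\|\Theta_n(f-\tilde f_n)\|^2\leq C.
\end{equation}
The resulting code $(\mathcal P_n,\ell_n)$ still has cost at most $C$. Set $a_0:=0$ and
\[
a_n:=\int_0^{\Theta_n}\big[u_n(\tilde f_n\vee\tau_n(\theta))-u_n(\tau_n(\theta))\big]\,d\theta,
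\]
which is known at stage $n$. By \eqref{eq:layer} and \eqref{eq:tau},
\[
|a-a_n|\leq r_n+\Theta_n\big(|f-\tilde f_n|+12\cdot3^{-n}\big).
\]
Combining this with \eqref{eq:mass}, \eqref{eq:r}, \eqref{eq:second} and $\|a\|\leq4\|\Theta\|\leq4$, we obtain
\begin{equation}\label{eq:chain}
\sum_{n\geq0}4^n\|a-a_n\|^2\leq C.
\end{equation}

(e) \emph{Chaining.} Let $t\geq0$. Apply Hoeffding's inequality on each cell of each $\mathcal P_n$ and take a union bound. Outside an event of probability at most $\sum_{n\geq1}\sum_{D\in\mathcal P_n}e^{-\ell_n(D)-n-t}\leq e^{-t}$, all triples and all $n\geq1$ satisfy
\[
\frac1{\sqrt m}\sum_{i\leq m}\varepsilon_i(a_n-a_{n-1})(i)\leq\|a_n-a_{n-1}\|\sqrt{2(\ell_n+n+t)}.
\]
By \eqref{eq:chain}, $a_n\to a$. Summing over $n$ therefore bounds $m^{-1/2}\sum_i\varepsilon_ia(i)$ by
\[
\Big(\sum_{n\geq1}4^n\|a_n-a_{n-1}\|^2\Big)^{1/2}\Big(2\sum_{n\geq1}4^{-n}(\ell_n+n+t)\Big)^{1/2}\leq C\sqrt{1+t}.
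\]
It remains to integrate this tail bound.
\end{proof}

To pass to risk measures we need two elementary facts. First, for $|f|\leq2$,
\begin{equation}\label{eq:choquet}
\rho_\chi^\mu(f)=-2h_\chi(1)+\int_{-2}^2h_\chi(\mu(f\geq t))\,dt.
\end{equation}
Second, $h_\chi$ is nondecreasing and $\psi_\chi(s):=h_\chi(s)/s$ is nonincreasing. Hence, for $p,p'\in[0,1]$,
\begin{equation}\label{eq:slope}
|h_\chi(p)-h_\chi(p')|\leq\psi_\chi(s)\,|p-p'|\qquad\text{whenever }0<s\leq p\vee p'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Let $\mathcal C$ be the set of spectra with $\|\chi\|_{\log}+\sqrt\kappa\,[\chi]\leq\frac12$, and put
\[
D(\mu,\mu'):=\sup_{\chi\in\mathcal C,\,g\in B}|\rho_\chi^\mu(f_g)-\rho_\chi^{\mu'}(f_g)|.
\]
By continuity on $L^1(0,1)\times H$, the supremum may be taken over a fixed countable set. By homogeneity it suffices to show that $D(\mu,\mu_N)\leq C/\sqrt N$ with probability at least $1-e^{-\kappa}$.

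(a) Let $\mu_N'$ be the empirical measure of an independent sample $S_{N+1},\dots,S_{2N}$. Fix $\chi\in\mathcal C$, $g$ and $t$, and let $p:=\mu(f_g\geq t)$. If $p>0$, then \eqref{eq:slope} gives
\[
E\big[|h_\chi(p)-h_\chi(\mu_N'(f_g\geq t))|\big]\leq\psi_\chi(p)\sqrt{p/N}\leq[\chi]/\sqrt N.
\]
If $p=0$, the left side vanishes. By \eqref{eq:choquet} and the triangle inequality,
\begin{equation}\label{eq:ghost}
D(\mu,\mu_N)\leq\frac2{\sqrt N}+E[D(\mu_N,\mu_N')\mid S_1,\dots,S_N].
\end{equation}

(b) Exchange $S_i$ and $S_{N+i}$ whenever $\varepsilon_i=-1$. The resulting pair $(\tilde\mu_N,\tilde\mu_N')$ of empirical measures has the law of $(\mu_N,\mu_N')$. Condition on $S_1,\dots,S_{2N}$, and use the notation of Proposition \ref{prop:contraction} with $m=2N$, $b_i=F(S_i)$, $x_i=G(S_i)$ and $w=g$. For $\chi\in\mathcal C$ put
\[
\Psi(t):=\psi_\chi\big(\nu(f\geq t)\vee\tfrac1{2N}\big).
\]
This function is nondecreasing and does not depend on the signs. Since $\nu\{i:\nu(f\geq f(i))\leq s\}\leq s$ for all $s$, we have $\Theta^*\leq\psi_\chi$ almost everywhere. Moreover $\psi_\chi(s)=\int_0^1\chi(ts)\,dt$ and $\|\chi(t\,\cdot)\|_{\log}\leq t^{-1/2}\|\chi\|_{\log}$, so $\|\psi_\chi\|_{\log}\leq2\|\chi\|_{\log}\leq1$.

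Thus the functions $a$ arising from all $g\in B$, $\chi\in\mathcal C$ and $|\sigma|\leq1$ form a subset $\mathcal A'$ of $\mathcal A$. By Minkowski's inequality, each of them satisfies
\begin{equation}\label{eq:radius}
\|a\|_{L^2(\nu)}\leq\int_{-2}^2\Psi(t)\,\nu(f\geq t)^{1/2}dt\leq4[\chi]\leq\frac2{\sqrt\kappa}.
\end{equation}

(c) The number $\nu(f\geq t)$ is the average of $p=\tilde\mu_N(f_g\geq t)$ and $p'=\tilde\mu_N'(f_g\geq t)$. By \eqref{eq:slope}, $|h_\chi(p)-h_\chi(p')|\leq\sigma(t)\Psi(t)(p-p')$, where $\sigma(t)$ is the sign of $p-p'$. Integrating in $t$ yields
\[
D(\tilde\mu_N,\tilde\mu_N')\leq\sup_{a\in\mathcal A'}\frac1N\sum_{i\leq N}\varepsilon_i\big(a(i)-a(N+i)\big).
\]
By Jensen's inequality, the mean of the right side over the signs is at most $\frac2NE[\sup_{\mathcal A}\sum_{i\leq2N}\varepsilon_ia(i)]$. Proposition \ref{prop:contraction} bounds this by $C/\sqrt N$. Now apply (F4) with \eqref{eq:radius}, and then \eqref{eq:ghost} with Jensen's inequality. For $\lambda\geq0$ this gives
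\[
E\big[e^{\lambda D(\mu,\mu_N)}\big]\leq\exp\Big(\frac{C\lambda}{\sqrt N}+\frac{C\lambda^2}{\kappa N}\Big).
\]
Markov's inequality with $\lambda=\kappa\sqrt N$ finishes the proof.
\end{proof}

\section{General law-invariant risk measures}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We start with (ii). If $\kappa>N$, then $\omega(\kappa/N)=1$ while $\Delta_N\leq4$. So let $\kappa\leq N$ and work on the event of Theorem \ref{thm:spectral}, which does not depend on $\rho$. By \eqref{eq:rep} it suffices to bound $|\rho_\chi^\mu(f_g)-\rho_\chi^{\mu_N}(f_g)|$ for $\chi\in\mathcal D$ and $g\in B$.

Let $r:=s_N\vee(\kappa/N)\leq1$ and $\chi_1:=\chi\wedge\chi(r)$. The function $\chi-\chi_1$ has integral at most $h_\chi(r)$, so it contributes at most
\[
4h_\chi(r)\leq4\big(R_N+\omega(\kappa/N)\big).
\]
Next, $\chi_1\leq h_\chi(s_N)/s_N$ and $\int_0^{s_N}\log(e/s)\,ds\leq2s_N\log(eN)=2Ns_N^2$. Hence
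\[
\|\chi_1\|_{\log}^2\leq2Nh_\chi(s_N)^2+\int_{s_N}^1\chi(s)^2\log\frac es\,ds\leq2NR_N^2.
\]
Finally $\chi_1$ is constant on $(0,r]$, so
\[
[\chi_1]\leq\sup_{s\geq r}h_\chi(s)/\sqrt s\leq\sqrt{N/\kappa}\,\omega(\kappa/N).
\]
Theorem \ref{thm:spectral} applied to $\chi_1$ now gives (ii).

(b) For $s>s_N$, the Cauchy--Schwarz inequality and $Ns\geq1$ give
\[
\frac{h_\chi(s)}{\sqrt{Ns}}\leq h_\chi(s_N)+\Big(\frac1N\int_{s_N}^1\chi^2\Big)^{1/2}.
\]
For $s\leq s_N$ we have $h_\chi(s)\leq h_\chi(s_N)$. Therefore, for $\kappa\geq1$,
\begin{equation}\label{eq:omegaR}
\omega(\kappa/N)\leq\sqrt\kappa\,\omega(1/N)\leq\sqrt\kappa\,R_N,
\end{equation}
and (i) follows by integrating (ii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary \ref{cor:q}]
The Pareto variable defining $K_\rho$ has $X^*(s)=s^{-1/q}$. For $\chi\in\mathcal D$ we have $\rho_\chi(X\wedge n)\leq\rho(X\wedge n)+5$. By monotone convergence,
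\begin{equation}\label{eq:qreg}
\int_0^1s^{-1/q}\chi(s)\,ds\leq K_\rho,\qquad\text{and hence}\qquad s\chi(s)\leq h_\chi(s)\leq K_\rho s^{1/q}.
\end{equation}
This gives $\omega(\delta)\leq K_\rho\delta^{1/(q\vee2)}$. Using each inequality in \eqref{eq:qreg} for one factor $\chi$, we also get
\[
\int_{s_N}^1\chi(s)^2\log\frac es\,ds\leq K_\rho^2\sup_{s_N\leq s\leq1}s^{2/q-1}\log\frac es.
\]
If $q<2$, the supremum is at most $C_q$ and $s_N^{1/q}\leq C_q/\sqrt N$, so $R_N\leq C_qK_\rho/\sqrt N$. If $q\geq2$, the supremum is at most $s_N^{2/q-1}\log(eN)=Ns_N^{2/q}$, so $R_N\leq2K_\rho s_N^{1/q}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Sharpness of rates}\label{sec:sharp}

In this section $\rho$ is coherent, so that $\rho=\sup_{\chi\in\mathcal D}\rho_\chi$. In the market constructed below all strategies have the same true risk. With probability at least $1/2$, however, one of them loses money only in states that were never observed.

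\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $L\geq1$ be the largest integer with $L4^L\leq N$. Then $N<8L4^L$, so $L\asymp\log(eN)$ and $4^{-L}\asymp s_N$. For $1\leq l\leq L$ put
\[
k_l:=\Big\lfloor\frac N{l4^l}\Big\rfloor,\qquad n_l:=16\cdot2^lk_l,\qquad p_l:=\frac l{16N},\qquad m_l:=k_lp_l.
\]
We have $n_lp_l\leq2^{-l}$, $\sum_ln_l\leq16N$, $k_L<8$ and $4^{-l}/32\leq m_l\leq4^{-l}/16$.

Let $\mathcal X$ consist of $L$ groups of states and one further state. The $l$-th group has $n_l$ states of probability $p_l$ each, and the further state carries the remaining mass. Let $F=0$. Let $G$ map the states in the groups bijectively onto an orthonormal basis of $H$, and the further state to $0$.

Fix numbers $y_l\geq0$ with $\sum_lk_ly_l^2\leq1$. Let $\mathcal G\subset B$ be the set of vectors which, in each group $l$, have $k_l$ coordinates equal to $y_l$ and the others equal to zero. Under $\mu$, every $f_g$ with $g\in\mathcal G$ has the law of the function
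\[
Y:=\sum_{l\leq L}y_l1_{(4^{-l}-m_l,\,4^{-l}]}\quad\text{on }(0,1].
\]
Thus $\pi^\mu(F)=\rho(Y)$.

(b) Let $U_l$ be the number of unobserved states in group $l$. Since $(1-p_l)^N\geq e^{-l/8}$, we have $E[U_l]\geq16k_l(3/2)^l$. Since $1-2p_l\leq(1-p_l)^2$, the indicators of being unobserved are negatively correlated, so $\operatorname{Var}(U_l)\leq E[U_l]$. By Chebyshev's inequality,
\[
\sum_{l\leq L}P[U_l<k_l]\leq\sum_{l\leq L}\frac4{E[U_l]}\leq\frac12.
\]
If $U_l\geq k_l$ for all $l$, some $g\in\mathcal G$ is supported on unobserved states. Hence $\pi^{\mu_N}(F)=0$ with probability at least $1/2$.

(c) It remains to choose $(y_l)$. Take $\chi\in\mathcal D$ for which the expression defining $R_N$ is at least $R_N/2$. The choice $y_L=k_L^{-1/2}$, with all other $y_l$ equal to zero, gives
\[
\rho(Y)\geq k_L^{-1/2}h_\chi(m_L)\geq c\,h_\chi(s_N)
\]
by concavity of $h_\chi$. In general, (F2) gives $\rho(Y)\geq\sum_ly_lm_l\chi(4^{-l})$. The maximum of this sum over admissible $(y_l)$ equals
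\[
\Big(\sum_{l\leq L}m_lp_l\,\chi(4^{-l})^2\Big)^{1/2}\geq c\Big(\frac1N\int_{4^{-L}}^1\chi(s)^2\log\frac es\,ds\Big)^{1/2}.
\]
Here we used that $m_lp_l\geq l4^{-l}/(512N)$, and that $\chi(s)^2\log(e/s)\leq3l\chi(4^{-l})^2$ on $[4^{-l},4^{-l+1}]$. If $s_N<4^{-L}$, the missing part of the integral satisfies
\[
\frac1N\int_{s_N}^{4^{-L}}\chi(s)^2\log\frac es\,ds\leq Cs_N^2\chi(s_N)^2\leq Ch_\chi(s_N)^2.
\]
So one of the two choices gives $\rho(Y)\geq cR_N$. This proves (i).

(d) For (ii), let $\delta:=\kappa/N$. The risk of a Bernoulli loss with parameter $s$ is $\bar h(s):=\sup_{\chi\in\mathcal D}h_\chi(s)$. As $\bar h$ is nondecreasing, there is $s\in[\delta,1]$ with $\bar h(s)\sqrt{\delta/s}\geq\omega(\delta)/2$. Put $k:=\lceil2\sqrt{s/\delta}\,\rceil\leq3\sqrt{s/\delta}$ and $t_j:=(s/2)(j/k)^2$ for $0\leq j\leq k$. Since $\bar h(0)=0$ and $\bar h(s/2)\geq\bar h(s)/2$, some $j\geq1$ satisfies
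\[
\bar h(t_j)-\bar h(t_{j-1})\geq\frac{\bar h(s)}{2k}\geq\frac{\omega(\delta)}{12}.
\]
The relative entropy of $\mathrm{Ber}(t_{j-1})$ with respect to $\mathrm{Ber}(t_j)$ is at most
\[
\frac{(t_j-t_{j-1})^2}{t_j(1-t_j)}\leq8\big(\sqrt{t_j}-\sqrt{t_{j-1}}\big)^2=\frac{4s}{k^2}\leq\delta.
\]
For $N$ observations it is therefore at most $\kappa$. By (F5), under one of these two laws $T_N$ errs by at least $\omega(\delta)/24$ with probability at least $e^{-\kappa}/4$.
\end{proof}

\begin{proof}[Proof of sharpness in Corollary \ref{cor:q}]
We use the example from \cite[Section 6]{BT},
\[
\rho(X):=\sup_{0<s\leq1}\Big((1-s^{1/q})E[X]+s^{1/q-1}\int_0^sX^*\Big).
\]
It is coherent. It is $q$-regular because, for a Pareto variable of shape $q$ and scale $a$, both summands are at most $aq/(q-1)$. Since $\bar h(s)\geq s^{1/q}$, we have $R_N\geq s_N^{1/q}$ and
\begin{equation}\label{eq:example}
\omega(\delta)\geq\delta^{1/(q\vee2)}\qquad\text{for }\delta\leq1.
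\end{equation}
Together with \eqref{eq:omegaR}, this gives both claimed inequalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rootN}]
For the upper bound, integrate the tail bound of Theorem \ref{thm:spectral} and use $[\chi]\leq\|\chi\|_{\log}$. The lower bound follows from Theorem \ref{thm:sharp}(i), because $\liminf_N\sqrt NR_N\geq\|\chi\|_{\log}$ for every $\chi\in\mathcal D$.
\end{proof}

\section{Additional proofs}\label{sec:additional}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Optimality follows from \eqref{eq:example} and Theorem \ref{thm:sharp}(ii) with $\kappa=1$. The upper bound uses regularity only through \eqref{eq:qreg}, which remains true when $q$ is increased. So assume $q\geq2$.

(a) By \eqref{eq:slope} and \eqref{eq:qreg}, for $\chi\in\mathcal D$ and $p\neq p'$,
\[
|h_\chi(p)-h_\chi(p')|\leq K_\rho(p\vee p')^{1/q-1}|p-p'|\leq2K_\rho\big|\sqrt p-\sqrt{p'}\big|^{2/q}.
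\]
If $\hat p$ is the empirical frequency of an event of probability $p$, then $E[(\sqrt{\hat p}-\sqrt p)^2]\leq1/N$. Hence \eqref{eq:rep}, \eqref{eq:choquet} and Jensen's inequality give $E[|\rho^\mu(f_g)-\rho^{\mu_N}(f_g)|]\leq8K_\rho N^{-1/q}$ for each fixed $g$. Taking $g$ nearly optimal under $\mu$, we obtain
\[
E\big[(\pi^{\mu_N}(F)-\pi^\mu(F))_+\big]\leq8K_\rho N^{-1/q}.
\]

(b) For the other direction we may assume that $\mathcal G$ is closed, hence weakly compact. Passing to $\mathcal X\times[0,1]$, we may also assume that $\mu$ is atomless. As in \eqref{eq:rep}, only densities $Z$ with $\beta(Z^*)\leq5$ matter in (F1), and they form a convex set. By (F6) there is such a density, with $\chi:=Z^*\in\mathcal D$, for which
\begin{equation}\label{eq:certificate}
\int Zf_g\,d\mu-\beta(\chi)\geq\pi^\mu(F)-\frac1N\qquad\text{for all }g\in\mathcal G.
\end{equation}
Let $Z_1:=Z\wedge\chi(1/N)$ and $\chi_1:=Z_1^*$. By \eqref{eq:qreg},
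\[
\|Z-Z_1\|_{L^1(\mu)}=\|\chi-\chi_1\|_{L^1}\leq K_\rho N^{-1/q}
\]
and, using Minkowski's inequality for the first step,
\[
\|Z_1\|_{L^2(\mu)}\leq V:=\int_0^\infty\mu(Z_1>t)^{1/2}dt=\frac12\int_0^1\frac{\chi_1(s)}{\sqrt s}\,ds\leq2K_\rho N^{1/2-1/q}.
\]
Let $\hat\chi$ be the nonincreasing rearrangement of $Z_1$ under $\mu_N$. Then
\[
E\big[\|\hat\chi-\chi_1\|_{L^1}\big]=\int_0^\infty E\big[|(\mu_N-\mu)(Z_1>t)|\big]\,dt\leq\frac V{\sqrt N}.
\]
Computing the variances of the empirical means of $Z_1F$ and $Z_1G$ gives
\[
E\Big[\sup_{g\in B}\Big|\int Z_1f_g\,d(\mu_N-\mu)\Big|\Big]\leq\frac{2V}{\sqrt N}.
\]
Finally, by (F2), every $g\in\mathcal G$ satisfies
\[
\rho^{\mu_N}(f_g)\geq\rho_\chi^{\mu_N}(f_g)-\beta(\chi)\geq\int Z_1f_g\,d\mu_N-2\|\chi-\hat\chi\|_{L^1}-\beta(\chi).
\]
Together with \eqref{eq:certificate}, these estimates yield $E[(\pi^\mu(F)-\pi^{\mu_N}(F))_+]\leq CK_\rho N^{-1/q}$.
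\end{proof}

\appendix
\section{Supplementary results}

The following classical facts were used without proof.

\begin{itemize}
\item[(F1)] \emph{Dual and spectral representation} (\cite{JST} and \cite[Section 4.5]{FS}). Every risk measure satisfies
\[
\rho(X)=\sup_Z\big(E[ZX]-\beta(Z^*)\big)=\sup_\chi\big(\rho_\chi(X)-\beta(\chi)\big),
\]
where $Z$ ranges over probability densities and $\chi$ over spectra of mass one. Moreover $\beta(Z^*)=\sup_X(E[ZX]-\rho(X))$, which is convex in $Z$.

\item[(F2)] \emph{Hardy--Littlewood inequality} \cite[Appendix A.3]{FS}. If $X$ is bounded and $Z$ is integrable, then $E[XZ]\leq\int_0^1X^*Z^*$.

\item[(F3)] \emph{Gaussian shifts} \cite[Section 3.3]{LT}. If $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $U=-U$ is a Borel set, then $P[Z\in z+U]\geq e^{-|z|^2/2}P[Z\in U]$.

\item[(F4)] \emph{Concentration of Rademacher suprema} \cite[Chapter 6]{BLM}. If $T\subset\mathbb R^N$ is bounded and $\xi=\sup_{y\in T}\sum_i\varepsilon_iy_i$, then $E[e^{\lambda(\xi-E[\xi])}]\leq\exp(C\lambda^2\sup_{y\in T}|y|^2)$ for all $\lambda\geq0$.

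\item[(F5)] \emph{Bretagnolle--Huber inequality} \cite[Chapter 2]{Tsy}. For probabilities $P,Q$ and any event $A$, we have $P[A]+Q[A^c]\geq\frac12\exp(-\mathrm{KL}(P\,\|\,Q))$.

\item[(F6)] \emph{Minimax theorem} \cite{Fan}. Let $\mathcal G$ be compact and convex, and let $\mathcal Z$ be convex. If $L\colon\mathcal G\times\mathcal Z\to\mathbb R$ is continuous and convex in its first variable and concave in its second, then $\inf_{\mathcal G}\sup_{\mathcal Z}L=\sup_{\mathcal Z}\inf_{\mathcal G}L$.
\end{itemize}

\end{document}
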